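# A Dichotomy for Linear Principal Minor Polynomials Via Shattered Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear principal minor (LPM) polynomials give algorithms for quadratic programs with constraints on the support, provided that they can be evaluated. Shu proposed the multiaffine rank as a measure of when this is possible. We prove that every LPM polynomial either has polynomial multiaffine rank or is universal: fixing one diagonal block of its argument produces every LPM polynomial of a prescribed size, up to scale. It follows, with no complexity assumption, that a class closed under this operation has circuits of subexponential size if and only if it has polynomial multiaffine rank. The main ingredient is a Sauer–Shelah lemma for tensor rank. If no $t+1$ factors of a tensor in $(\mathbb C^2)^{\otimes n}$ give a flattening of rank $2^{t+1}$, then the tensor has rank $n^{O_t(1)}$. We also answer Shu's question on partition matroids.

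## 1. Introduction

### 1.1. Problem Setup

Let $X$ be a symmetric $n\times n$ matrix of indeterminates. An *LPM polynomial* of degree $k\ge1$ is a nonzero polynomial
$$p(X)=\sum_{S\subseteq[n],\ |S|=k}a_S\det(X|_S).$$
These polynomials were studied in [3], and Shu [20] applied them to the program
$$\max\{x^\intercal A_0x:\ x^\intercal A_1x=1,\ \operatorname{supp}(x)\subseteq S\text{ for some }S\in\Delta\},\qquad A_1\succ0.$$
If the $a_S$ are positive on $\Delta$ and zero elsewhere, then Shu's greedy conditioning algorithm finds a solution whose value is at least the largest real root of $p(sA_1-A_0)$. The algorithm needs to evaluate $p$, so its scope depends on which LPM polynomials can be evaluated efficiently.

The basic example is the characteristic coefficient $c_n^k$, for which every $a_S$ is $1$. Sums of its rescalings give more.

**Definition 1.1.** The *multiaffine rank* $\operatorname{mr}(p)$ is the least $\ell$ such that $p(X)=\sum_{i=1}^\ell c_n^k(D_iX)$ for diagonal matrices $D_i$. For a family $\Delta$, $\operatorname{mr}(\Delta)$ is the minimum of $\operatorname{mr}(p)$ over those $p$ whose coefficients are positive on $\Delta$ and zero elsewhere.

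This notion is from [20, §12.1]. We allow complex $D_i$, which changes the cost of an evaluation by only a constant factor. Shu asked which families admit a tractable LPM polynomial, and whether partition matroids have polynomial multiaffine rank. We ask whether small multiaffine rank is the only reason for tractability.

Particular cases have been studied because $p(X)$ normalizes a constrained determinantal point process. Celis, Deshpande, Kathuria, Straszak and Vishnoi [4] handle a constant number of budget constraints, and they show that partition constraints encode mixed discriminants. Ohsaka and Matsuoka [16] prove hardness when the $a_S$ are themselves principal minors.

Our answer resembles the universality theorems of Kazhdan and Ziegler [11] and of Bik, Danelon, Draisma and Eggermont [2]. By these theorems, a form of fixed degree and high strength specializes to every small form of that degree. In our setting the coefficients form a tensor of unbounded order, so they do not apply. Draisma and Kuttler [5] treat unbounded order when the flattening ranks are bounded, but these ranks are already unbounded for $c_n^k$.

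Below, $X\oplus Y$ is the block diagonal matrix with $X$ indexed by a set $U$ and $Y$ indexed by $[n]\setminus U$.

**Definition 1.2.** We call $p$ *$m$-universal* if there is a set $U$ of size $m$ with the following property. For every nonzero complex vector $(b_S)_{S\subseteq U}$, there are a complex symmetric matrix $Y$ and a scalar $\lambda\neq0$ such that
$$p(X\oplus Y)=\lambda\sum_{S\subseteq U}b_S\det(X|_S).$$

**Theorem 1.3.** *For every $m\ge 1$ there is a constant $c$ such that every LPM polynomial with $n\ge2$, of any degree, either is $m$-universal or has multiaffine rank at most $n^c$.*

A polynomial threshold is necessary, and its exponent must grow with $m$. A general LPM polynomial of degree $m-1$ is not $m$-universal, while counting parameters shows that its multiaffine rank is at least $\binom n{m-1}/n$.

### 1.2. Contributions

The two alternatives in Theorem 1.3 are separated by a linear analogue of VC dimension. We call $U$ *shattered* if the matrix
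$$(a_{S\cup R})_{S\subseteq U,\ R\subseteq[n]\setminus U}$$
has rank $2^{|U|}$. We show that one large shattered set forces universality (Theorem 2.3).

If all shattered sets have size at most $t$, then the algebraic proof [21] of the Sauer–Shelah lemma [17, 18] bounds the rank of each such matrix by $(n+1)^t$. We prove that the *tensor* rank is polynomial as well (Theorem 2.2). In quantum language, an $n$-qubit state whose $(t+1)$-qubit marginals are all singular is a superposition of $n^{O_t(1)}$ product states. The difficulty is that the equations satisfied by the tensor may define a very nonreduced scheme. A related difficulty arises in debordering Waring rank [6, 19].

As a consequence, we classify the hereditary classes of LPM polynomials by circuit complexity (Theorem 3.2). The complexity is either polynomial or exponential, and the multiaffine rank decides which. This statement is nonuniform, and it concerns classes rather than a single sequence of polynomials.

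Finally, we show that a partition matroid with $k$ nontrivial parts has multiaffine rank $2^{k-O(\log k)}$ (Theorem 3.4).

### 1.3. Paper Layout

Section 2 states the two results on shattered sets and deduces Theorem 1.3. Section 3 gives the applications. The remaining proofs are in Sections 4–6, where Section 5 contains the commutative algebra. Section 7 lists open questions.

## 2. Shattered Sets

For each index $i$, let $V_i=\mathbb C^2$ with basis $e_i^0,e_i^1$, and put $V_U=\bigotimes_{i\in U}V_i$. For $S\subseteq U$, let $e^S\in V_U$ have factors $e_i^1$ on $S$ and $e_i^0$ elsewhere.

A *tensor on $U$* is a linear form $T$ on $V_U$. Its *rank* is the least number of products $\bigotimes_i\beta_i$, with $\beta_i\in V_i^*$, that sum to $T$. For $B\subseteq U$ and $h\in V_B$, the *contraction* $T(\cdot\otimes h)$ is a tensor on $U\setminus B$. Contraction does not increase rank.

The coefficient tensor of $p$ is given by $T(e^S)=a_S$, with $a_S=0$ when $|S|\ne k$. For a symmetric matrix $Y$ indexed by $B$, put
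$$g_Y=\sum_{S\subseteq B}\det(Y|_S)\,e^S\in V_B.$$
Then $p(X\oplus Y)=T(g_X\otimes g_Y)$. If $Y$ is diagonal with entries $z_i$, we write $g_z=\bigotimes_i(e_i^0+z_ie_i^1)$. These vectors already span $V_B$.

**Definition 2.1.** A *relation* of $T$ on $U$ is a nonzero $f\in V_U$ with $T(f\otimes\cdot)=0$. The set $U$ is *shattered* if it carries no relation, and $\operatorname{sh}(T)$ is the largest size of a shattered set. The set $U$ is *dominant* if the scalar multiples of the contractions $T(\cdot\otimes g_Y)$ are Zariski dense in $V_U^*$.

Subsets of shattered sets are shattered. A relation on $U$ survives any contraction outside $U$. We write $\operatorname{sh}(p)$ for the value on the coefficient tensor, and set $\operatorname{sh}(0)=-1$.

**Theorem 2.2.** *There is a function $c(t)=2^{O(t\log(t+2))}$ such that every tensor $T$ on $n\geq2$ indices with $\operatorname{sh}(T)\le t$ has rank at most $n^{c(t)}$.*

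**Theorem 2.3.** *For every $m\ge1$ there is a $t(m)$ such that every tensor with $\operatorname{sh}(T)\ge t(m)$ has a dominant set of size $m$.*

**Lemma 2.4.** *If $T$ is the coefficient tensor of $p$, then $\operatorname{mr}(p)\le(n+1)\operatorname{rank}(T)$.*

*Proof.* A product tensor has entries $\prod_{i\in S}\alpha_i\prod_{i\notin S}\gamma_i$. Replace each vanishing $\gamma_i$ by $\varepsilon$, and interpolate the value at $\varepsilon=0$ from $n+1$ nonzero values. Each resulting term has the form $\lambda\prod_{i\in S}d_i$. On sets of size $k$, we can absorb $\lambda$ by multiplying every $d_i$ by $\lambda^{1/k}$. ∎

*Proof of Theorem 1.3.* Let $t=t(m+2^m)$. If $\operatorname{sh}(p)\le t$, then Theorem 2.2 and Lemma 2.4 give $\operatorname{mr}(p)\le n^{c(t)+2}$.

Otherwise there is a dominant set $U'$ of size $m+2^m$. Choose $U\subseteq U'$ of size $m$, and a basis $(\epsilon_i)_{i\in U'\setminus U}$ of $V_U^*$. Given a nonzero $\varphi\in V_U^*$, define a tensor $\psi_0$ on $U'$ by
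$$\psi_0(\cdot\otimes g_z)=\varphi+\sum_iz_i\epsilon_i.$$
By the implicit function theorem, every $\psi$ near $\psi_0$ satisfies $\psi(\cdot\otimes g_z)=\varphi$ for some $z$.

The tensors $\lambda T(\cdot\otimes g_Y)$ on $U'$ form a Zariski dense constructible set, which is therefore dense in the Euclidean topology. So one of them is such a $\psi$. The matrix $Y\oplus\operatorname{Diag}(z)$ then produces a nonzero multiple of $\varphi$. ∎

## 3. Hereditary Classes and Set Families

### 3.1. A Complexity Dichotomy

**Definition 3.1.** A class of LPM polynomials is *hereditary* if, along with $p$, it contains every nonzero homogeneous part of positive degree of $p(X\oplus Y)$. Here $Y$ is any real positive semidefinite matrix, on any subset of the indices.

This operation preserves nonnegativity of the coefficients. For a constrained determinantal point process with a block diagonal kernel, it amounts to summing out one block. Since $p$ is homogeneous, each homogeneous part of $p(X\oplus Y)$ is obtained by contracting with a homogeneous part of $g_Y$. The class $\{p:\operatorname{sh}(p)\le t\}$ is therefore hereditary.

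Our arithmetic circuits may use arbitrary complex constants.

**Theorem 3.2.** *For a hereditary class $\mathcal P$, the following are equivalent.*

1. *The function $\operatorname{sh}$ is bounded on $\mathcal P$.*
2. *The members of $\mathcal P$ have multiaffine rank $n^{O(1)}$.*
3. *They have circuits of size $n^{O(1)}$.*
4. *They have circuits of size $2^{o(n)}$.*
5. *For some $m\ge k\ge1$, the scalar multiples of the members of degree $k$ on $m\times m$ matrices are not Zariski dense in $\mathbb C^{\binom mk}$.*

*If these fail, then for every $n\ge2$ some member requires circuits of size $\Omega(2^n/\sqrt n)$.*

*Proof.* Theorem 2.2 and Lemma 2.4 give (1)⇒(2). Characteristic coefficients have circuits of polynomial size [1], so (2)⇒(3)⇒(4).

There are finitely many shapes of circuit of size $s$, each with $O(s)$ constants. The LPM polynomials they compute thus lie in a variety of dimension $O(s)$. Taking $k=\lfloor m/2\rfloor$ gives (4)⇒(5) and the last assertion.

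If (1) fails, then Theorem 2.3 gives members with dominant sets of every size. Real positive semidefinite matrices are Zariski dense among complex symmetric matrices, so (5) fails. ∎

### 3.2. Set Families

Let $\Delta\subseteq\binom{[n]}k$ be nonempty. A *link* of $\Delta$ on $U$ is a nonempty family of the form $\{S\subseteq U:S\cup R\in\Delta\}$, where $R\subseteq[n]\setminus U$.

**Corollary 3.3.** *If $\Delta$ has fewer than $2^{t+1}$ links on every set of size $t+1$, then $\operatorname{mr}(\Delta)\le n^{c(t)+2}$.*

*Proof.* Take $a_S$ to be the indicator of $\Delta$. For $|U|=t+1$, the matrix $(a_{S\cup R})$ has fewer than $2^{t+1}$ distinct nonzero columns, so $U$ is not shattered. Apply Theorem 2.2 and Lemma 2.4. ∎

For fixed $t$, the algorithm of [20] then uses polynomially many arithmetic operations, given the matrices $D_i$. These matrices depend only on $\Delta$.

The question on partition matroids is settled by the usual flattening argument [15].

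**Theorem 3.4.** *Partition $[n]$ into $k$ parts, each of size at least $2$, and let $\Delta$ be the family of transversals. Then*
$$\binom k{\lfloor k/2\rfloor}\le\operatorname{mr}(\Delta)\le2^{k-1}.$$

*Proof.* Pick distinct elements $u_j,v_j$ in part $j$. For $I,I'\subseteq[k]$ of size $\lfloor k/2\rfloor$, consider the coefficient of the set $\{u_j:j\in I\}\cup\{v_j:j\notin I'\}$. It is nonzero exactly when $I=I'$. Each term $c_n^k(DX)$ contributes rank at most one to this matrix, which gives the lower bound.

For the upper bound we use Glynn's identity [9]. Let $n_j$ be the number of elements of $S$ in part $j$. The average of $\prod_j\sigma_j^{1+n_j}$ over $\sigma\in\{\pm1\}^k$ with $\sigma_1=1$ equals $1$ if $n_2,\dots,n_k$ are odd, and equals $0$ otherwise. When $|S|=k$, this is the indicator of $\Delta$. ∎

## 4. Proofs for Section 2 on Large Shattered Sets

Throughout this section, $N=2^m$.

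**Lemma 4.1.** *Let $F$ be a polynomial map from an affine space to $\mathbb C^N$. At a general point, the derivatives of $F$ of order less than $N$ span the linear span of its image.*

*Proof.* Assume $F\neq0$, and let $E_d(z)$ be the span of the derivatives of order at most $d$ at $z$. If $E_d=E_{d+1}$ at general points, then $E_d$ is stable under differentiation. It is then constant, and equal to the span of the image. Until this happens the dimension increases at each step, starting from $1$. ∎

We first show that a set can fail to be dominant only because of boundedly many other indices. The proof uses the familiar fact that the sign of an induced cycle first appears in the principal minor on that cycle; see for example [23].

**Lemma 4.2.** *Let $C$ be a set of size $m$ that is not dominant for $T$. Then there is a set $J$, disjoint from $C$ and of size at most $N^2$, such that $T(\cdot\otimes g_z)$ has a relation on $C$ for every $z\in\mathbb C^J$.*

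*Proof.* Suppose that there is no such $J$. For $B$ disjoint from $C$, let $G_B\subseteq V_C^*$ be the closure of the set of tensors $\lambda T(\cdot\otimes g_Y)$, where the off-diagonal entries of $Y$ are supported on $B\times B$. This is an irreducible cone, and it grows with $B$.

Start with $B=\varnothing$, and add fewer than $N$ indices whenever doing so enlarges $G_B$. Each step raises the dimension. We therefore stop with $|B|\le N^2$ and
$$G_{B\cup S}=G_B\qquad\text{whenever }|S|<N.$$

Take a general $Y$ indexed by $B$, and put $\psi(z)=T(\cdot\otimes g_Y\otimes g_z)\in V_C^*$. By our supposition for $J=B$, the image of $\psi$ spans $V_C^*$ for some diagonal $Y$, and hence for general $Y$. Fix a general $z$. Then $\psi(z)$ is a smooth point of $G_B$. Since $\psi$ is multiaffine, Lemma 4.1 shows that the mixed derivatives $\partial_S\psi(z)$ with $|S|<N$ span $V_C^*$.

We claim that each of these derivatives is tangent to $G_B$ at $\psi(z)$.

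- For $|S|=0$ this holds because $G_B$ is a cone. For $|S|=1$, vary $z$.
- For $|S|=2$, add an off-diagonal entry $\varepsilon$ on $S$. This gives the point $\psi(z)-\varepsilon^2\partial_S\psi(z)$ of $G_B$.
- For $|S|\ge3$, add entries $\varepsilon$ along a cycle through $S$. Changing the sign of one edge leaves all proper principal minors of this block unchanged, and it changes the determinant by $\pm4\varepsilon^{|S|}$. We obtain two points of $G_B$ that tend to $\psi(z)$ and differ by $\pm4\varepsilon^{|S|}\partial_S\psi(z)$. At a smooth point, limits of secant directions are tangent.

Thus $G_B=V_C^*$, and $C$ is dominant. ∎

The next lemma turns relations that vary with $Y$ into a constant relation. It uses that the rank one directions form an irreducible family, and it would be false with only diagonal $Y$.

**Lemma 4.3.** *Let $h=2^{N^2}$, and let $B,C_1,\dots,C_h$ be disjoint sets of indices with $|C_j|=m$. Suppose that for every $Y$ indexed by $B$, the tensor $\varphi_Y=T(\cdot\otimes g_Y)$ has a relation on each $C_j$. Then $T$ has a relation on $\bigcup_jC_j$.*

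*Proof.* Linear algebra over the field $\mathbb C(Y)$ gives nonzero polynomial maps $Y\mapsto f_j(Y)\in V_{C_j}$ with $\varphi_Y(f_j(Y)\otimes\cdot)=0$. Let $F_j\ne0$ be the span of the image of $f_j$.

Fix a general $Y$, and consider
$$Y(z)=Y+\sum_{a=1}^{N^2}z_av_av_a^\intercal.$$
Rank one matrices span the symmetric matrices. So by Lemma 4.1, $F_j$ is spanned by at most $N$ derivatives of $f_j$ at $Y$, each taken along fewer than $N$ rank one directions. Hence the values $f_j(Y(z))$ span $F_j$ for some choice of the vectors $v_a$. This is an open condition, so one general choice works for every $j$.

Every minor is affine along a rank one direction, so $\varphi_{Y(z)}$ is multiaffine in $z$. Multiaffine polynomials in $z$ form a space of dimension $h$. For general points $z^1,\dots,z^h$, the tensor $\varphi_Y$ is therefore a linear combination of the $\varphi_{Y(z^j)}$.

Each $\varphi_{Y(z^j)}$ vanishes when contracted with
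$$f_1(Y(z^1))\otimes\cdots\otimes f_h(Y(z^h)),$$
so $\varphi_Y$ does too. By continuity and multilinearity, $\varphi_Y$ vanishes when contracted with any element of $F_1\otimes\cdots\otimes F_h$. This nonzero space does not depend on $Y$, and the general $g_Y$ span $V_B$. Its nonzero elements are thus relations of $T$. ∎

*Proof of Theorem 2.3.* Put $L=mh$ and $t=t(m)=N^2L^{m+1}+1$. Let $U_0$ be a shattered set of size $t$, and suppose that no set of size $m$ is dominant.

For $Y$ indexed by the complement of $U_0$, the tensor $T(\cdot\otimes g_Y)$ on $U_0$ also has no dominant set of size $m$. Lemma 4.2 assigns to each $m$-set $C\subseteq U_0$ a set $J(C)\subseteq U_0\setminus C$. There are finitely many possible assignments, and each is valid on a Zariski closed set of matrices $Y$. By irreducibility, one assignment is valid for all $Y$.

As in [22], choose a uniformly random $L$-set $U_1\subseteq U_0$. The expected number of pairs $(C,j)$ with $C\subseteq U_1$ and $j\in J(C)\cap U_1$ is at most $L^mN^2L/t<1$. Fix a set $U_1$ with no such pair.

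Let $T'$ be the contraction of $T$ with $e^\varnothing\in V_{U_0\setminus U_1}$. For every $Y$, the tensor $T'(\cdot\otimes g_Y)$ has a relation on every $m$-subset of $U_1$. By Lemma 4.3, $T'$ has a relation $f$ on $U_1$. Then $f\otimes e^\varnothing$ is a relation of $T$ on $U_0$, a contradiction. ∎

## 5. Jets of Finite Algebras

A *jet of length $a$* on a commutative $\mathbb C$-algebra $B$ is a homomorphism $B\to\mathbb C[\tau]/(\tau^a)$. For $x\in B$, write $\delta x=x\otimes1-1\otimes x\in B\otimes B$.

**Theorem 5.1.** *Let $\dim B\le W$ and $r,s\ge1$. Suppose that $y_1,\dots,y_s\in B$ satisfy*
$$(\delta x)^r\in(\delta y_1,\dots,\delta y_s)\qquad\text{for every }x\in B.$$
*Let $\mathfrak n$ be the common kernel of all jets of length at most $r!\,(s2^sW)^s$. Then $\mathfrak n^{3r^3(s+1)}=0$.*

The important point is that the exponent does not depend on $W$. The final step of the proof follows the cohomological approach to the Briançon–Skoda theorem [13, 14]. We use three known facts.

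- **(a)** A nonzero ideal of $\mathbb C[z_1,\dots,z_s]$ generated in degree at most $e$ vanishes to order at most $e^s$ along every prime divisor of its normalized blowup. This follows from part (i) of the main theorem of [8], applied to $\mathbb P^s$.
- **(b)** Complex varieties have resolutions of singularities. A proper birational map $\pi$ between smooth complex varieties satisfies $R\pi_*\mathcal O=\mathcal O$ [10].
- **(c)** Let a complex in an abelian category be concentrated in $s+1$ consecutive degrees. If an endomorphism is zero on homology, then its $(s+1)$st power is zero in the derived category. This is the ghost lemma (compare [12]). It holds because each further application factors through the next canonical truncation.

*Proof.* Make $B$ an algebra over $A=\mathbb C[z_1,\dots,z_s]$ by sending $z_l$ to $y_l$. The Koszul complex $K$ of the elements $z_l-y_l$ of $B[z]$ is a free resolution of $B$ over $A$. Its $s$ differentials are matrices of size at most $2^sW$ with entries of degree at most one.

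For each differential, take the ideal of minors whose size is its generic rank. Let $Z$ be the normalized blowup of the product of these ideals, which is generated in degree at most $e=s2^sW$. Each ideal becomes invertible on $Z$. By Cramer's rule, the differentials then have locally free images on $Z$.

For a prime divisor of $Z$, complete its local ring and extend the residue field to an algebraic closure. This gives a ring $O=\kappa[[\tau]]$. Put $E=B\otimes_AO$. As $E$ is the cokernel of the first differential, it is killed by the maximal minors, and so $\tau^{e^s}E=0$ by (a). The $y_l$ act on $E$ as scalars, so
$$(\delta x)^r=0\quad\text{in }E\otimes_OE.\tag{1}$$

*Step 1: if $x\in\mathfrak n$, then $x^{3r^3}=0$ in every such $E$.*

Assume $E\ne0$, and let $a$ be least with $\tau^aE=0$. The element $1$ has maximal order, so it generates a direct summand. Hence there is an $O$-linear map $\phi:E\to O/(\tau^a)$ with $\phi(1)=1$. Applying $\mathrm{id}\otimes\phi$ to (1) shows that each $x\in B$ satisfies, in $E$, a monic polynomial of degree $r$ over $O$.

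By Puiseux's theorem, these polynomials split over $\kappa[[\tau^{1/r!}]]$. Pass to this faithfully flat extension and rename its uniformizer $\tau$, so that now $a\le r!\,e^s$. Fractional exponents of $\tau$ below are rounded up.

Write $\prod_{j=1}^r(x-c_j)=0$ with $c_j\in O$, and let $a_j$ be least with $\tau^{a_j}\in(x-c_j)E$. Then $\sum_ja_j\ge a$. Choose $j$ with $a_j\ge a/r$, and put $c(x)=c_j$.

As before, there is an $O$-linear map $\phi':E\to O/(\tau^{a_j})$ that sends $1$ to $1$ and kills $(x-c(x))E$. Apply $\mathrm{id}\otimes\phi'$ to (1), noting that $\delta x=\delta(x-c(x))$. This gives
$$(x-c(x))^r\in\tau^{a/r}E.\tag{2}$$

The ring $O/(\tau^{a/r})$ embeds in $E/\tau^{a/r}E$. In the latter ring, consider the scalars
$$c(x+x')-c(x)-c(x'),\qquad c(xx')-c(x)c(x'),\qquad c(\zeta)-\zeta\quad(\zeta\in\mathbb C).$$
By (2), each lies in an ideal generated by at most three elements whose $r$th powers vanish. Its $(3r)$th power is thus zero, so its order is at least $a/(3r^2)$. It follows that $c$ is a homomorphism of $\mathbb C$-algebras $B\to O/(\tau^{a/(3r^2)})$.

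This homomorphism kills $\mathfrak n$. Indeed, a jet of a given length that does not kill a given element is a solution of finitely many polynomial equations and inequations over $\mathbb C$. If one exists over $\kappa$, then one exists over $\mathbb C$.

For $x\in\mathfrak n$, equation (2) now gives $x^r\in\tau^{a/(3r^2)}E$. Hence $x^{3r^3}=0$ in $E$.

*Step 2: if $b\in B$ vanishes in every $E$, then $b^{s+1}=0$.*

The Koszul homology of $K\otimes_AO$ is a module over $E$, so $b$ kills it. Thus $b$ times a local cycle on $Z$ is a rational section of the sheaf of boundaries that is regular in codimension one. This sheaf is locally free and $Z$ is normal, so the section is regular. That is, $b$ maps cycles to boundaries on $Z$.

The same holds on a resolution $\tilde Z\to Z$. The images of the differentials are locally free, so cycles on $\tilde Z$ are generated by pullbacks of cycles on $Z$.

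By (c), $b^{s+1}$ acts as zero on the hypercohomology of the pullback of $K$ to $\tilde Z$. By (b), this hypercohomology is $B$. So $b^{s+1}=0$.

The two steps give $x^{3r^3(s+1)}=0$ for every $x\in\mathfrak n$. Polarization completes the proof. ∎

## 6. Proofs for Section 2 on Tensor Rank

We prove Theorem 2.2 by induction on $t$. If $t=0$, every index carries a relation, and the rank is at most one. So let $n>t\ge1$ and $\operatorname{sh}(T)\le t$.

We will consider the annihilator of the low rank tensors that satisfy the same local relations as $T$. We show that $T$ kills every long enough product of elements of this annihilator, and then expand $T$ by telescoping.

### 6.1. Setup

Choose a relation $f_J$ of $T$ on each set $J$ of size $t+1$. Choose a general basis $x_i,y_i$ of each $V_i$. After scaling $f_J$, the coefficient of $\bigotimes_{i\in J}x_i$ in it is $1$. Put
$$I_U=\sum_{J\subseteq U}f_J\otimes V_{U\setminus J}.$$
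Contracting $T$ with an element of $I_U$ gives zero. Modulo $I_U$, every vector is a combination of monomials with at most $t$ factors $x_i$. Hence
$$\dim V_U/I_U\le w:=(n+1)^t.$$

Choose an even $u=O(t\log(t+2))$ with
$$\binom u{u/2}>(u+1)^2(u^2+1)^{2t},$$
and set
$$q_0=3u^4,\qquad q_1=(t+2)q_0,\qquad d=(t+1)q_1,\qquad q=d+q_1,$$
$$D=u!\,\big(u2^u(n+2)^d\big)^u,\qquad R=\max\{nD,\ n^{c(t-1)}\}.$$

Let $L_U\subseteq V_U^*$ be the span of the tensors of rank at most $R$ that kill $I_U$. Let $N_U\subseteq V_U$ be its annihilator. Since $\dim L_U\le w$, every element of $L_U$ has rank at most $wR$. Also $I_U\subseteq N_U$. Contraction maps $L_{U\cup\{i\}}$ into $L_U$, so
$$N_U\otimes V_i\subseteq N_{U\cup\{i\}}\qquad(i\notin U).\tag{3}$$

### 6.2. From Tensors to Commutative Algebras

The induction hypothesis enters only through the following lemma.

**Lemma 6.1.** *If $b\in N_U$ and $i\notin U$, then there is a $b'\in V_U$ with*
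$$b\otimes x_i\equiv b'\otimes y_i\pmod{I_{U\cup\{i\}}}.$$

*Proof.* It suffices to show that $b\otimes x_i$ is killed by every tensor that kills both $I_{U\cup\{i\}}$ and $V_U\otimes y_i$. Such a tensor has the form $\varphi\otimes\beta$, where $\beta(x_i)=1$ and $\beta(y_i)=0$.

For each $t$-set $J\subseteq U$, applying $\beta$ to the $i$th factor of $f_{J\cup\{i\}}$ gives a nonzero vector, which is a relation of $\varphi$. So $\operatorname{sh}(\varphi)\le t-1$, and $\varphi$ has rank at most $R$ by induction. It also kills $I_U$. Hence $\varphi\in L_U$ and $\varphi(b)=0$. ∎

For $\Omega\subseteq[n]$, we also regard the $x_i$ with $i\in\Omega$ as commuting variables, together with a new variable $x_0$. Let $\hat f_J$ be obtained from $f_J$ by replacing every $y_i$ with $x_0$. Let $B_\Omega$ be the quotient of the polynomial ring by the $\hat f_J$ for $J\subseteq\Omega$ and by all forms of degree $d+1$. Its dimension is at most $(n+2)^d$.

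The next lemma is in the spirit of the Eakin–Sathaye theorem [7].

**Lemma 6.2.** *The algebra $B_\Omega$ satisfies the hypothesis of Theorem 5.1 with $r=u$ and $s=u-1$.*

*Proof.* Take any $u$ of the variables, and consider the subalgebra that they generate together with $x_0$. It is spanned by monomials involving at most $t$ variables other than $x_0$. Its part of degree at most $u$ therefore has dimension at most $(u+1)(u^2+1)^t$. By the choice of $u$, the squarefree products of $u/2$ of the corresponding $\delta x_i$ are linearly dependent.

Let $\mathfrak b$ be the homogeneous ideal of polynomial relations among all the $\delta x_i$. We have shown that any initial ideal of $\mathfrak b$ contains every squarefree monomial of degree $u$.

Modulo $u-1$ general linear forms, any set of at most $u-1$ variables can be expressed through the others. A nonsquarefree monomial of degree $u$ is then congruent to a combination of monomials with larger support. So the initial ideal and these linear forms together generate all forms of degree $u$.

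In degree $u$, the initial ideal is a limit of diagonal rescalings of $\mathfrak b$, and spanning is an open condition. Hence $\mathfrak b$ and some $u-1$ linear forms also generate all forms of degree $u$. The lemma follows, since $\delta x$ lies in the ideal generated by the $\delta x_i$ for every $x\in B_\Omega$. ∎

**Lemma 6.3.** *Let $U\subseteq\Omega$, and let $v\in N_U$ be a combination of monomials with at most $t$ factors $x_i$. Let $\hat v$ be obtained by setting each $y_i$ to $1$ and homogenizing to degree $t+1$ with $x_0$. Then every jet of $B_\Omega$ of length $a\le D$ sends $\hat v$ to an element of order at least $a/(t+2)$.*

*Proof.* Lift the images of the variables to polynomials $\xi_i\in\mathbb C[\tau]$, and suppose that $\operatorname{ord}\hat v(\xi)<a/(t+2)$. Since $x_0$ divides $\hat v$, the order $e$ of $\xi_0$ is also less than $a/(t+2)$.

Put $e_i=\min(e,\operatorname{ord}\xi_i)$, and define $\beta_i:V_i\to\mathbb C[\tau]$ by
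$$\beta_i(x_i)=\tau^{-e_i}\xi_i,\qquad\beta_i(y_i)=\tau^{-e_i}\xi_0.$$
Write $\beta$ for the tensor product of these maps over the relevant indices. Since $\hat f_J(\xi)\equiv0\pmod{\tau^a}$, each $J\subseteq U$ of size $t+1$ satisfies
$$\operatorname{ord}\beta(f_J)\ge a':=a-(t+1)e>\frac a{t+2}.$$

At most $t$ indices of $U$ have $e_i<e$, because on a set $J$ of $t+1$ such indices $\beta(f_J)$ would have order zero. Consequently
$$\operatorname{ord}\beta(v)=\operatorname{ord}\hat v(\xi)-(t+1)e+\sum_{i\in U}(e-e_i)\le\operatorname{ord}\hat v(\xi)<a'.$$

So for some $j<a'$, the coefficient of $\tau^j$ in $\bigotimes_{i\in U}\beta_i$ kills $I_U$ but does not kill $v$. Truncating the $\beta_i$ modulo $\tau^{a'}$ and interpolating shows that this coefficient has rank at most $nD$. It therefore lies in $L_U$, contradicting $v\in N_U$. ∎

**Lemma 6.4.** *If $U_1,\dots,U_q$ are disjoint and $b_j\in N_{U_j}$, then $T(b_1\otimes\cdots\otimes b_q\otimes\cdot)=0$.*

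*Proof.* By (3), we may assume that the $U_j$ partition $[n]$. Put $\Omega=U_{d+1}\cup\cdots\cup U_q$. The first $d$ vectors will allow us to use each index of $\Omega$ repeatedly.

For $j\le d$ and $i\in\Omega$, Lemma 6.1 gives $b_{j,i}\in V_{U_j}$ with
$$b_j\otimes x_i\equiv b_{j,i}\otimes y_i.\tag{4}$$
Set $b_{j,0}=b_j$. For $i_1,\dots,i_d\in\Omega\cup\{0\}$, define
$$\Theta(i_1,\dots,i_d)=T\Big(b_{1,i_1}\otimes\cdots\otimes b_{d,i_d}\otimes\bigotimes_{i\in\Omega}y_i\Big).$$

This function is symmetric. Indeed, for $j\neq j'$ and distinct $i,i'\in\Omega$, (4) gives
$$b_{j,i}\otimes b_{j',i'}\otimes y_i\otimes y_{i'}\equiv b_j\otimes b_{j'}\otimes x_i\otimes x_{i'}\equiv b_{j,i'}\otimes b_{j',i}\otimes y_i\otimes y_{i'}.$$
The case $i'=0$ is the same with the factor at $i'$ omitted. So $\Theta$ defines a linear functional on forms of degree $d$.

Let $S\subseteq\Omega$ with $|S|\le l\le d$, and let $\mu=x_{i_{l+1}}\cdots x_{i_d}$ be any monomial of degree $d-l$. Applying (4) once for each element of $S$ gives
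$$\Theta(x^Sx_0^{l-|S|}\mu)=T\big(b_1\otimes\cdots\otimes b_l\otimes b_{l+1,i_{l+1}}\otimes\cdots\otimes b_{d,i_d}\otimes x^Sy^{\Omega\setminus S}\big).\tag{5}$$
With $l=t+1$, this shows that $\Theta(\hat f_J\mu)=0$. So $\Theta$ is well defined on the degree $d$ part of $B_\Omega$.

For $j>d$, reduce $b_j$ modulo $I_{U_j}$ to a vector $v_j\in N_{U_j}$ whose monomials have at most $t$ factors $x_i$. Equation (5) with $l=d$ gives
$$T(b_1\otimes\cdots\otimes b_q)=\Theta(\hat v_{d+1}\cdots\hat v_q).$$
By Lemma 6.3, any product of $t+2$ of the $\hat v_j$ is killed by all jets of length at most $D$. The full product has $(t+2)q_0$ factors, so it lies in $\mathfrak n^{q_0}$. This ideal is zero by Theorem 5.1 and Lemma 6.2. ∎

### 6.3. The Rank Bound

*Proof of Theorem 2.2.* For each interval $U$, choose a projection $\sigma$ of $V_U$ with kernel $N_U$. Its image has dimension at most $w$, and its composition with any linear form lies in $L_U$. On $V_\varnothing=\mathbb C$ it is the identity.

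For vectors $v_i\in V_i$, write $v_{[i,j]}=v_i\otimes\cdots\otimes v_j$. Telescoping gives
$$v_{[1,n]}=\sigma(v_{[1,n]})+\sum_{j=1}^n\Big(\sigma(v_{[1,j-1]})\otimes v_j-\sigma(v_{[1,j]})\Big)\otimes v_{[j+1,n]}.$$
By (3), the $j$th bracket lies in $N_{[1,j]}$. It takes values in a fixed subspace of $N_{[1,j]}$ of dimension at most $3w$. Its coordinates in a basis of that subspace are tensors of rank at most $3wR$.

Now apply $T$. We find that $T$ is a tensor of rank at most $wR$ plus at most $3nw$ terms of the form
$$\varphi\otimes T(b\otimes\cdot),\qquad\operatorname{rank}\varphi\le3wR,\quad b\in N_{[1,j]}.$$
Expand each $T(b\otimes\cdot)$ in the same way on the interval $[j+1,n]$. By Lemma 6.4, the contractions that remain after $q$ rounds are zero. Hence
$$\operatorname{rank}T\le(10nw^2R)^q.$$
Since $u$, $d$ and $q$ are polynomial in $t$, we may take $c(t)=(t+2)^{O(1)}(c(t-1)+1)$. This gives $c(t)=2^{O(t\log(t+2))}$. ∎

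## 7. Conclusions and Future Directions

In a hereditary class, polynomial multiaffine rank is the only source of tractability, and it can be recognized from index sets of bounded size. Two limitations of this result suggest further work.

### 7.1. Effective Bounds

Tensors supported on sets of size $t$ show that the exponent in Theorem 2.2 must be at least $t-1$. Our exponent is much larger, and we have not given an algorithm that finds the decomposition.

**Question 7.1.** Can one take $c(t)=O(t)$? For fixed $t$, can a decomposition of polynomial length be found in polynomial time from evaluations of $p$ at diagonal matrices?

### 7.2. Weaker Closure Conditions

The lower bound in Theorem 3.2 comes from counting dimensions after restriction, so it does not apply to a single explicit sequence of polynomials. The proof also needs nondiagonal matrices $Y$.

**Question 7.2.** Does the equivalence of (2) and (3) in Theorem 3.2 hold, under a standard hardness assumption, for classes closed only under diagonal $Y$? Is there any positive weighting of the partition matroids whose LPM polynomials have circuits of polynomial size?

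## References

1. S. Berkowitz. On computing the determinant in small parallel time using a small number of processors. *Inform. Process. Lett.* 18 (1984).
2. A. Bik, A. Danelon, J. Draisma, R. Eggermont. Universality of high-strength tensors. *Vietnam J. Math.* 50 (2022).
3. G. Blekherman, M. Kummer, R. Sanyal, K. Shu, S. Sun. Linear principal minor polynomials: hyperbolic determinantal inequalities and spectral containment. *Int. Math. Res. Not.* (2023).
4. L. E. Celis, A. Deshpande, T. Kathuria, D. Straszak, N. Vishnoi. On the complexity of constrained determinantal point processes. *APPROX/RANDOM* (2017).
5. J. Draisma, J. Kuttler. Bounded-rank tensors are defined in bounded degree. *Duke Math. J.* 163 (2014).
6. P. Dutta, F. Gesmundo, C. Ikenmeyer, G. Jindal, V. Lysikov. Fixed-parameter debordering of Waring rank. *STACS* (2024).
7. P. Eakin, A. Sathaye. Prestable ideals. *J. Algebra* 41 (1976).
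8. L. Ein, R. Lazarsfeld. A geometric effective Nullstellensatz. *Invent. Math.* 137 (1999).
9. D. Glynn. The permanent of a square matrix. *European J. Combin.* 31 (2010).
10. H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero. *Ann. of Math.* 79 (1964).
11. D. Kazhdan, T. Ziegler. Properties of high rank subvarieties of affine spaces. *Geom. Funct. Anal.* 30 (2020).
12. G. M. Kelly. Chain maps inducing zero homology maps. *Proc. Cambridge Philos. Soc.* 61 (1965).
13. J. Lipman, B. Teissier. Pseudo-rational local rings and a theorem of Briançon–Skoda about integral closures of ideals. *Michigan Math. J.* 28 (1981).
14. L. Ma, P. McDonald, R. R.G., K. Schwede. The Briançon–Skoda theorem for pseudo-rational and Du Bois singularities and uniformity in excellent rings. Preprint (2025).
15. N. Nisan. Lower bounds for non-commutative computation. *STOC* (1991).
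16. N. Ohsaka, T. Matsuoka. On the (in)tractability of computing normalizing constants for the product of determinantal point processes. *ICML* (2020).
17. N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A* 13 (1972).
18. S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific J. Math.* 41 (1972).
19. A. Shpilka. Improved debordering of Waring rank. arXiv:2502.03150.
20. K. Shu. Quadratic programs with sparsity constraints via polynomial roots. arXiv:2208.11143.
21. R. Smolensky. Well-known bound for the VC-dimension made easy. *Comput. Complexity* 6 (1997).
22. J. Spencer. Turán's theorem for $k$-graphs. *Discrete Math.* 2 (1972).
23. J. Urschel, V.-E. Brunel, A. Moitra, P. Rigollet. Learning determinantal point processes with moments and cycles. *ICML* (2017).
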